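# Universal Sections of Inverse Stability Regions and the Limits of Certificates for Lossless Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse stability region of a power grid is the set of operating points to which the grid converges from a given initial state. Vu, Nguyen, Megretski, Slotine and Turitsyn estimated it by an ellipsoid. This letter asks how much more can be true of all lossless structure-preserving grids, for operating points with line angles at most $\lambda<\pi/2$. An energy estimate certifies an explicit ellipsoid, and we prove that outside it, affine sections of the region can approximate any shape. Take two disjoint compact sets in $\mathbb R^r$, the second avoiding the ellipsoid. We construct a grid with constant parameters, an initial state at rest, and an $r$-dimensional affine family of operating points, such that the grid converges on the first set and fails to converge on the second. As $\lambda\to0$, the constant $1/4$ in the known certificate can be raised to $8/\pi$ and no further. The constructed grids are large, their parameters are widely spread, and the family changes the injections at many buses.

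## I. Introduction

Renewable generation and frequent redispatch keep moving the operating point of a power grid. An operator therefore needs to know which equilibrium points (EPs) can be imposed on the present state $\delta_0$ without loss of synchronism. Vu et al. [1] called this set the *inverse stability region*. Combining the energy method [2], [3] with the sector bounds of [4], they certified the EPs in an ellipsoid around $\delta_0$. They applied this certificate to robust assessment, to optimal power flow (OPF), and to the emergency control scheme of [5].

Related sets have been studied before and since. Kaye and Wu [6] derived dynamic security regions. Fisher and Hiskens [7] compute boundaries of recovery regions in parameter space, and one of their numerical examples, with load and controller parameters, is nonconvex. Chertkov [8] certifies step changes of the injections by computing a critical energy through convex programs. These works estimate or compute the region of a given grid. To our knowledge, they and the rest of the literature leave open which shapes an inverse stability region can have. The ordinary stability region of an asymptotically stable EP is always diffeomorphic to a Euclidean space [9], so one might hope for some regularity of the inverse region, at least near the certified ellipsoid.

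In this letter we show that there is none in general. Theorem 1, a short variant of the classical energy argument, certifies an explicit ellipsoid. Theorem 2, the main result, concerns patterns made of a compact set of stable EPs and a disjoint compact set of unstable EPs, in an affine section through a state at rest. Such a pattern occurs in some lossless grid *if and only if* its unstable part avoids that ellipsoid. Arbitrarily fine patterns thus appear at energies arbitrarily close to the critical energy of one line. This gives worst-case limits for each application in [1]:

- **Robust stability assessment:** A finite list of scenarios fixed in advance can all be stable while nearly all other scenarios outside the ellipsoid are unstable.
- **Stability-constrained OPF:** The feasible set can have any number of components. Every convex restriction containing the present dispatch can miss nearly all of the attainable saving.
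- **Corrective actions:** Beyond the ellipsoid, redispatches of increasing length in one direction can succeed and fail in any prescribed finite order.

## II. The inverse stability region of a power system

We use the structure-preserving model [2] on a connected graph:
$$
m_k\ddot\delta_k+d_k\dot\delta_k+\sum_{k'}a_{kk'}\sin(\delta_k-\delta_{k'})=P_k. \tag{1}
$$
Here $d_k>0$, with $m_k>0$ at generator buses and $m_k=0$ at load buses. Each line $\ell$ has a fixed coupling $a_\ell>0$ and an orientation, and $x_\ell$ denotes the difference of a bus vector $x$ across $\ell$. The state consists of the line angles, taken as real numbers, and the generator frequencies. Every angle vector $\delta^*$ is an EP for the injections $P_k=\sum_{k'}a_{kk'}\sin(\delta^*_k-\delta^*_{k'})$, on which we place no sign or size limit.

Fix $0<\lambda<\pi/2$. As in [1], let $\mathcal P$ be the set where all $|\delta_\ell|\le\pi/2$, and $\Lambda$ the set where all $|\delta_\ell|\le\lambda$. The inverse stability region $\mathcal I(\delta_0)$ consists of those $\delta^*\in\Lambda$ whose injections make the solution starting at $\delta_0$ converge to $\delta^*$. Put $g=(1-\sin\lambda)/(\pi/2-\lambda)$ and
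$$
F(\delta_0,\delta^*)=\tfrac12\sum_k m_k\dot\delta_{0,k}^2+\tfrac12\sum_\ell a_\ell(\delta_{0,\ell}-\delta^*_\ell)^2,\qquad
R(\delta_0)=\min_{\delta\in\partial\mathcal P}\ \tfrac g2\sum_\ell a_\ell(\delta_{0,\ell}-\delta_\ell)^2 .
$$
Theorem 1 of [1] states that if $\delta_0$ is inside $\mathcal P$, then every $\delta^*\in\Lambda$ with $F(\delta_0,\delta^*)\le R(\delta_0)/4$ belongs to $\mathcal I(\delta_0)$.

To compare different grids we need common coordinates. Let $C$ be the largest constant such that
$$
\sum_\ell a_\ell x_\ell^2\ \ge\ C\max_\ell x_\ell^2\quad\text{for all }x. \tag{2}
$$
Thus $C$ is the least effective conductance between the ends of a line, and $C\ge\min_\ell a_\ell$. Let $\delta_0\in\Lambda$ be at rest. A *normalized section* through $\delta_0$ is an affine family of EPs $\delta^*(p)$, $p\in\mathbb R^r$, with
$$
\delta^*(0)=\delta_0,\qquad F(\delta_0,\delta^*(p))=C|p|^2 .
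$$
Every $r$-dimensional affine family through $\delta_0$ has such coordinates. We study the following problem.

- **Realization Problem:** *Given disjoint compact sets $S,U\subset\mathbb R^r$, decide whether there exist a grid (1), a state $\delta_0\in\Lambda$ at rest, and a normalized section through it, such that $\delta^*(S)\subset\mathcal I(\delta_0)$ and $\delta^*(U)\subset\Lambda\setminus\mathcal I(\delta_0)$.*

When they exist, we call the pair $(S,U)$ *realizable*.

## III. Energy barrier and the realization theorem

### A. Deciding convergence with the energy function

Define
$$
\phi_\gamma(x)=\sin(\gamma+x)-\sin\gamma,\qquad
\Phi_\gamma(x)=\int_0^x\phi_\gamma=x^2\int_0^1(1-u)\cos(\gamma+ux)\,du,
$$
and the constants
$$
X=\pi-2\lambda,\qquad \Gamma=\Phi_\lambda(X)=2\cos\lambda-X\sin\lambda\in(0,2),\qquad h=\Gamma/X^2 .
$$
The number $\Gamma$ is the classical critical energy of a unit line loaded to angle $\lambda$. If $|\gamma|\le\lambda$ and $|x|\le X$, then $|\gamma+ux|\le\lambda+uX\le\pi$. Comparing the cosines gives
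$$
\Phi_\gamma(x)\ge hx^2\qquad(|\gamma|\le\lambda,\ |x|\le X). \tag{3}
$$
The same integral shows that $|\partial_\gamma\Phi_\gamma(x)|\le x^2/2$, and that $\Phi_\gamma(x)<x^2/2$ for $x\ne0$.

Let $\delta^*\in\Lambda$ and $x=\delta-\delta^*$. The energy function and its derivative along (1) are
$$
E=\tfrac12\sum_k m_k\dot x_k^2+\sum_\ell a_\ell\Phi_{\delta^*_\ell}(x_\ell),\qquad \dot E=-\sum_k d_k\dot x_k^2, \tag{4}
$$
and $E(0)\le F(\delta_0,\delta^*)$. Let $\mathcal W=\{x:|x_\ell|<X\text{ for all }\ell\}$.

**Lemma 1.** *Suppose that $E(T)<\Gamma C$ at some time $T$. Then the state converges to $\delta^*$ if and only if $x(T)\in\mathcal W$.*

*Proof:* By (2) and (3), $E\ge\Gamma C$ on $\partial\mathcal W$. So $x$ does not meet $\partial\mathcal W$ after time $T$, which proves necessity. If $x(T)\in\mathcal W$, the state stays in a compact set with $x\in\mathcal W$. By LaSalle's principle it approaches the equilibria in that set. An equilibrium satisfies $\sum_\ell a_\ell x_\ell\phi_{\delta^*_\ell}(x_\ell)=0$. Since $x\phi_\gamma(x)=2x\sin(x/2)\cos(\gamma+x/2)>0$ for $0<|x|<X$ and $|\gamma|\le\lambda$, all $x_\ell$ vanish there. $\square$

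### B. The certified ellipsoid and what lies outside it

**Theorem 1.** *If $\delta^*\in\Lambda$ and $F(\delta_0,\delta^*)\le\Gamma C$, then $\delta^*\in\mathcal I(\delta_0)$.*

*Proof:* By (2), $x_\ell(0)^2\le2\Gamma<X^2$, so $x(0)\in\mathcal W$. If some $x_\ell(0)\ne0$, then $E(0)<F\le\Gamma C$. Otherwise the initial energy is kinetic, and it is either zero or strictly decreasing at $t=0$. In each case Lemma 1 applies. $\square$

In a normalized section, Theorem 1 certifies the points of $\Lambda$ in the ball $|p|^2\le\Gamma$. Our main result says that this is the only obstruction to realizability.

**Theorem 2.** *Let $0<\lambda<\pi/2$ and $r\ge1$. Two disjoint compact sets $S,U\subset\mathbb R^r$ form a realizable pair if and only if $|p|^2>\Gamma$ for every $p\in U$.*

*In that case the grid can be chosen so that for $p\in S$ the trajectory never leaves $\mathcal P$, while for $p\in U$ it leaves $\mathcal P$ and does not converge to $\delta^*(p)$ even modulo $2\pi$.*

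*Proof:* See the Appendix. $\square$

For example, $U$ can be a whole shell $\Gamma+\epsilon\le|p|^2\le\epsilon^{-1}$. Theorem 1 is then sharp in every direction of the section at once.

The difficulty in Theorem 2 is the energy budget. When $|p|^2$ is just above $\Gamma$, almost all of the initial energy must reach one line at one moment. The grid must also distinguish $S$ from $U$, and almost no energy is left for that task.

We store the energy in many oscillators whose phases align only after a long delay. A small part of the redispatch shifts the loading of some auxiliary lines, and hence the frequencies of the machines attached to them. The energy cost of this shift is quadratic in its size, whereas its effect is linear and accumulates during the delay. The auxiliary machines steer the stored wave to a weak line or to absorbing loads, according to any continuous rule we choose.

**Corollary 1.** *Let $\eta(\lambda)$ be the supremum of the constants that can replace $1/4$ in Theorem 1 of [1] for all grids (1). Then*
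$$
\frac{8\Gamma}{g\pi^2}\le\eta(\lambda)\le\frac{8\Gamma}{gX^2},\qquad\text{so}\qquad\lim_{\lambda\to0}\eta(\lambda)=\frac8\pi .
$$
*The same bounds hold if only initial states at rest are considered.*

*Proof:* Move $\delta_0$ along an extremal vector of (2), with the sign that takes the extremal line toward its nearer limit. It reaches $\partial\mathcal P$ before any line angle has changed by more than $\pi/2$. Hence $R(\delta_0)\le gC\pi^2/8$, and Theorem 1 gives the lower bound. For $\delta_0\in\Lambda$, (2) gives $R(\delta_0)\ge gCX^2/8$. The upper bound follows from Theorem 2 with $U=\{p\}$ and $|p|^2\downarrow\Gamma$. Finally, $\Gamma\to2$ and $g\to2/\pi$ as $\lambda\to0$. $\square$

In the limit of light loading, the axes of the ellipsoid of [1] can therefore be stretched by $\sqrt{32/\pi}\approx3.19$ and no more. For initial states with kinetic energy, the upper bound can already be seen on one lightly damped machine. Theorem 2 supplies it for states at rest.

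**Remark 1.** Theorem 2 is a worst-case statement about sections, and it does not prescribe the outcome between $S$ and $U$. The grid depends on $S$ and $U$, and we give no bound on its size. Its inertias, dampings and couplings span many orders of magnitude. On a particular grid, methods such as [7], [8] may establish much more than Theorem 1.

**Remark 2.** Several ingredients of the proof come from other fields. A bank of oscillators acting as friction is the model of [10], [11]. The pulse in Lemma 2 is a time-reversed relaxation, in the spirit of [12]. Lemma 3 eliminates detuned modes to second order, as in the Schrieffer–Wolff transformation [13] and perturbation gadgets [14]. Prescribing a rotation as a function of a parameter is the theme of ensemble control [15]. The error estimate is a relative energy argument [16].

## IV. Applications of the realization theorem

Fix a radius $\varrho>\sqrt\Gamma$. The construction keeps $\delta^*(p)$ in $\Lambda$ on any prescribed ball, so all $|p|\le\varrho$ below satisfy the static angle limits.

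### A. Robust stability assessment

Suppose that $p$ describes uncertain renewable output and that stability is tested on a finite set $S$ chosen in advance. Let $U$ be a compact subset of the shell $\sqrt\Gamma<|p|\le\varrho$ that avoids $S$ and fills all but a fraction $\epsilon$ of its volume. The grid of Theorem 2 passes every test and is unstable throughout $U$. In particular, stability at the vertices of an uncertainty polytope does not imply stability inside it.

### B. Stability-constrained OPF

Consider minimizing a nonzero linear cost over the stable points with $|p|\le\varrho$. Take for $U$ the sphere of radius $\sqrt\Gamma+\epsilon$, and for $S$ the shell $\sqrt\Gamma+2\epsilon\le|p|\le\varrho$. Every connected set of stable points containing $p=0$ lies inside $U$. So any convex restriction containing the present dispatch achieves at most a fraction $(\sqrt\Gamma+\epsilon)/\varrho$ of the optimal saving, however the restriction was computed. Alternating concentric spheres of $U$ and $S$ give feasible sets with arbitrarily many components.

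### C. Emergency control design

The procedure of [1] moves the EP along a segment, as far as the certificate allows. Each step can instead be taken to the boundary given by Theorem 1. Now let $r=1$ and label any step lengths $\sqrt\Gamma<p_1<\dots<p_m$ as successes or failures. Theorem 2 realizes the labeling. Hence a successful long step does not justify a shorter one, and bisection need not find the first unsafe length.

## V. Conclusions

For lossless structure-preserving grids, we characterized the pairs of compact stable and unstable sets that can occur in an affine section through a state at rest. The only restriction is that the unstable set avoid the ellipsoid $F\le\Gamma C$. Any further guarantee on these sections, including their connectedness, needs additional information about the grid. It remains open whether the same freedom exists for radial grids, for comparable machines, or when only a few buses are redispatched.

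## VI. Appendix: Proof of Theorem 2

Necessity follows from Theorem 1. For sufficiency, assume $|p|^2>\Gamma$ on $U$. We construct grids and affine families indexed by an integer $N$. For large $N$ they behave as required on $S$ and $U$, and they satisfy
$$
F(\delta_0,\delta^*(p))/C=p^\top Q_Np,\qquad Q_N\to I. \tag{5}
$$
This is enough: apply the construction to small compact neighborhoods of $S$ and $U$, and substitute $Q_N^{-1/2}p$ for $p$.

### A. A pulse that slips one line

**Lemma 2.** *For each $q_0>\sqrt\Gamma$ there are $d\in(0,1)$, $\tau>0$ and an even $f\in C_c^\infty(-\tau,\tau)$ with $0<q:=\|f\|_2/2\le q_0$, such that the solution of*
$$
(1+d)\dot\vartheta+\phi_\lambda(\vartheta)=f,\qquad \vartheta=0\ \text{ for }t\le-\tau,
$$
*satisfies $\vartheta(\tau)>X$ and $\Gamma_1:=q^2-d\int_{-\tau}^\tau\dot\vartheta^2\,dt<\Gamma$.*

*Proof:* Choose $d$ with $\Gamma/(1-d)<q_0^2$. The function $\phi_\lambda$ is positive on $(0,X)$, negative on $(X,2\pi)$, and symmetric about $X/2$. Let $\psi_0$ solve $(1-d)\dot\psi_0=\phi_\lambda(\psi_0)$ with $\psi_0(0)=X/2$. It runs from $0$ to $X$ with exponential tails, and $\psi_0(-t)=X-\psi_0(t)$. The forcing $f_0=(1+d)\dot\psi_0+\phi_\lambda(\psi_0)=2\dot\psi_0$ satisfies
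$$
\tfrac14\|f_0\|_2^2=\|\dot\psi_0\|_2^2=\frac{\Gamma}{1-d},\qquad \tfrac14\|f_0\|_2^2-d\|\dot\psi_0\|_2^2=\Gamma .
$$

Cut off the tails symmetrically. This gives a smooth $\psi$, equal to $0$ for $t\le-t_1$ and to $X$ for $t\ge t_1$, with $\psi-\psi_0$ as small as we wish in $H^1(\mathbb R)$. Put $f=(1+d)\dot\psi+\phi_\lambda(\psi)+b$, where $b$ is a small smooth even function, positive on $(-t_1,t_1)$ and zero elsewhere. Then $f$ is even and supported in $[-t_1,t_1]$. By comparison $\vartheta(t_1)>X$, and $\vartheta\to\psi$ in $C^1[-t_1,t_1]$ as $b\to0$ uniformly.

After $t_1$ the solution increases to $2\pi$, and
$$
d\int_{t_1}^\infty\dot\vartheta^2\,dt=\frac d{1+d}\big(\Phi_\lambda(\vartheta(t_1))-\Phi_\lambda(2\pi)\big)\ \longrightarrow\ \frac d{1+d}(\Gamma+2\pi\sin\lambda)\quad\text{as }b\to0 .
$$
So $q^2$ can be made arbitrarily close to $\Gamma/(1-d)$, while $q^2-d\|\dot\vartheta\|_2^2$ is arbitrarily close to a fixed number below $\Gamma$. Take $\tau>t_1$ large. $\square$

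### B. Steering by affine detuning

**Lemma 3.** *Let $G(p)$ be a real symmetric matrix of order $r+1$, continuous on a compact subset of $\mathbb R^r$, and let $\varepsilon>0$. There are a matrix $B$ with positive entries and affine functions $\mu_n(p)$ such that*
$$
H(p)=\begin{pmatrix}0&-B\\-B^\top&\operatorname{diag}\mu_n(p)\end{pmatrix}
$$
*satisfies $|e^{\mathrm iH(p)}(v,0)-(e^{\mathrm iG(p)}v,0)|\le\varepsilon|v|$ for all $p$ in that set and all $v\in\mathbb R^{r+1}$.*

*Proof:* Consider the functions $1/\mu$, with $\mu$ affine and nowhere zero on the compact set. Their closed linear span contains every derivative of $1/(1-u\langle w,p\rangle)$ with respect to $u$ at $u=0$. It thus contains all powers of linear forms, hence all polynomials, hence all continuous functions.

The matrices $bb^\top$ with $b$ entrywise positive span the symmetric matrices, and nonzero scalars can be absorbed into $\mu$. So $G$ is uniformly within $\varepsilon/2$ of some $G_1=-B_0M^{-1}B_0^\top$. Here $B_0$ has positive entries and at least one column, and $M(p)$ is diagonal, affine, and invertible on the compact set.

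For large $Z$ put $B=ZB_0$, $\operatorname{diag}\mu_n=Z^2M$, and $Jv=(v,Z^{-1}M^{-1}B_0^\top v)$. Then $HJv=(G_1v,0)$, so $\|HJ-JG_1\|=O(1/Z)$. Duhamel's formula gives $\|e^{\mathrm iH}J-Je^{\mathrm iG_1}\|=O(1/Z)$ and $\|e^{\mathrm iG_1}-e^{\mathrm iG}\|\le\varepsilon/2$. Since $Jv=(v,0)+O(|v|/Z)$, the claim follows. $\square$

The first block of coordinates will be indexed by $i=0,\dots,r$, and the second by $n>r$.

### C. Construction of the grid

Fix $d,\tau,f,q$ from Lemma 2, with $q\le|p|$ on $U$. Define vectors in $\mathbb R^{r+1}$ by
$$
v(p)=(0,p),\qquad w(p)=\begin{cases}(0,p),&p\in S,\\ \big(q,\ \sqrt{1-q^2/|p|^2}\;p\big),&p\in U.\end{cases}
$$
Let $G=0$ on $S$. On $U$, let $G$ be $\pi$ times the orthogonal projection onto the line spanned by $v-w$. Since $|v|=|w|$, we have $e^{\mathrm iG}v=w$ on both sets.

Put $d_0=d$ and $d_1=\dots=d_r=1$. Let $\vartheta_i$ vanish for $t\le-\tau$ and solve
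$$
(1+d_i)\dot\vartheta_i+\mathbf 1_{i=0}\,\phi_\lambda(\vartheta_0)=w_if/q. \tag{6}
$$
Then $\vartheta_0=0$ on $S$ and $\vartheta_0=\vartheta$ on $U$. For $i\ge1$ we have $\int\dot\vartheta_i^2=w_i^2$. So $\Pi(p)=\sum_id_i\int_{-\tau}^\tau\dot\vartheta_i^2\,dt$ satisfies
$$
|p|^2-\Pi(p)=0\ \text{ on }S,\qquad |p|^2-\Pi(p)=\Gamma_1<\Gamma\ \text{ on }U. \tag{7}
$$

Next fix a small $\varepsilon>0$. The conditions imposed on it below involve only the data chosen so far. Take $B$, $\mu_n$ and $H$ from Lemma 3. By Plancherel's theorem and density, there is a real $c\in C_c^\infty(0,\infty)$ such that
$$
\tilde f(t)=\frac2\pi\int_0^\infty c(\omega)e^{\mathrm i\omega t}d\omega
\quad\text{satisfies}\quad
\|\operatorname{Re}\tilde f-f/q\|_2\le\varepsilon,\quad \int c^2=\pi,\quad \|\tilde f\|_2^2=8. \tag{8}
$$
Let $[\omega_-,\omega_+]\subset(0,\infty)$ contain the support of $c$.

Finally let $N\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit. They may depend on all earlier choices, but they are uniform in $p\in S\cup U$, in time and in the indices. Set
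$$
s=\sqrt{\log N},\quad \kappa=\frac2N,\quad \nu=\frac sN,\quad A=\frac{\kappa}{\nu^2},\quad \beta=\frac\lambda2,\quad \omega_j=\frac{\pi j}N\ \ (1\le j\le N^2).
$$
Call $j$ *active* if $\omega_j\in[\omega_-,\omega_+]$. There are $\Theta(N)$ active indices. Put
$$
\kappa_{jin}=\frac{2\kappa B_{in}}{s\,\omega_j}\ \text{ for active }j,\qquad \kappa_{jin}=0\ \text{ otherwise},\qquad \kappa_{ji}=\kappa-\sum_n\kappa_{jin}.
$$

A *spring* of stiffness $\kappa'$ is a path of $N^2$ lines, each with coupling $N^2\kappa'$, whose inner buses are loads. The grid has the following parts.

- A *reference* load bus has damping $N^6$.
- The *hubs* $i=0,\dots,r$ are load buses with dampings $d_i$. The *weak line* $\ell_0$, with coupling $1$, runs from hub $0$ to the reference.
- For each $j$ and $i$, the *carrier* $(j,i)$ is a generator with inertia $\kappa/\omega_j^2$. A spring of stiffness $\kappa_{ji}$ joins it to hub $i$.
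- For each active $j$ and each $n$, the *tuner* $(j,n)$ is a generator with inertia $A/\omega_j^2$. One line with coupling $A/\cos\beta$ runs from it to the reference. A spring of stiffness $\kappa_{jin}$ joins it to each carrier $(j,i)$.

All buses other than the hubs and the reference have damping $N^{-6}$. The grid is connected and has $O(N^4)$ buses. Every line except $\ell_0$ has coupling at least a constant times $N/s^2$.

The EP $\delta^*(p)$ has angle $\lambda$ at hub $0$, and angle $0$ at the other hubs and the reference. At carriers and tuners,
$$
\delta^*_{(j,i)}=-(-1)^jc(\omega_j)v_i(p),\qquad \delta^*_{(j,n)}=\beta+\sigma_{jn},\qquad \sigma_{jn}=-\frac{2\mu_n(p)\cot\beta}{N\omega_j}.
$$
Angles are interpolated linearly along springs. This family is affine in $p$, and for large $N$ it lies in $\Lambda$ on any fixed ball. Let $\delta_0=\delta^*(0)$, at rest.

To verify (5), split $F$ by type of line. The hub springs contribute $\frac12\sum_{j,i}\kappa_{ji}c(\omega_j)^2v_i^2$, which tends to $|p|^2$ by (8). The other springs contribute $O(1/s)$, and the tuner lines contribute $O(N\cdot A\cdot N^{-2})=O(1/s^2)$.

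We have $C\ge\min_\ell a_\ell=1$. Test (2) with the vector equal to $1$ at hub $0$ and its carriers, $0$ at the reference and all other spring ends, and linear along springs. This gives $C\le1+O(1/s)$, and (5) follows.

### D. An approximate trajectory

Fix $p\in S\cup U$. We define an approximation $\bar x$ of $x=\delta-\delta^*(p)$ on $[0,T]$, where $T=N+\tau$. Write $\theta_i(t)=\vartheta_i(t-N)$, and let $\iota(t)$ be the indicator of $[N-\tau,T]$.

For active $j$, put $\xi_n=2\cot\beta\,(\mu_n(p)-\mu_n(0))$ and
$$
z_j(t)=e^{\mathrm i\omega_jt}e^{\mathrm iHt/N}\Big[(-1)^jc(\omega_j)(v,0)+\frac{(0,\xi)}{s\,\omega_j}\Big],\qquad u_j=\operatorname{Re}z_j,
$$
$$
\chi_{jn}=\tan\beta\,\big(\tfrac14|z_{jn}|^2-\tfrac1{12}\operatorname{Re}z_{jn}^2\big).
$$
Differentiating, and using $u_{jn}^2=\frac12|z_{jn}|^2+\frac12\operatorname{Re}z_{jn}^2$, we obtain
$$
\ddot u_j+\omega_j^2u_j+\frac{2\omega_j}NHu_j=O(N^{-2}),\qquad
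\ddot\chi_{jn}+\omega_j^2\chi_{jn}=\tfrac12\omega_j^2\tan\beta\;u_{jn}^2+O(N^{-1}). \tag{9}
$$
For inactive $j$ put $u_j=0$. For all $j$, let
$$
y_{ji}(t)=\theta_i(t)-\int_0^\infty\cos(\omega_jt')\,\dot\theta_i(t-t')\,dt'. \tag{10}
$$
This function vanishes for $t\le N-\tau$ and solves $\ddot y_{ji}+\omega_j^2(y_{ji}-\theta_i)=0$.

Let $\bar x$ be linear along springs, with the following values at the other buses:

- $0$ at the reference, and $\theta_i$ at hub $i$;
- $Y_{ji}=u_{ji}+y_{ji}$ at carrier $(j,i)$;
- $\nu Y_{jn}$ at tuner $(j,n)$, where $Y_{jn}=u_{jn}+\nu\chi_{jn}$.

The functions $\theta_i$, $Y_{ji}$, $Y_{jn}$ and their first derivatives are $O(1)$. Hence
$$
\bar x_\ell=O(\nu),\qquad \dot{\bar x}_\ell=O(\nu)\qquad(\ell\ne\ell_0). \tag{11}
$$
Since $H$ is real, $\dot u_j(0)=0$. So the initial states of $x$ and $\bar x$ differ only through the terms $\nu^2\chi_{jn}$.

Let $\rho_k$ be the left side of (1) minus $P_k$, evaluated at $\delta^*(p)+\bar x$. Split it as $\rho_k'+\rho_k''$, where $\rho_k''=d_k\dot{\bar x}_k$ at generators and $\rho_k''=\rho_k$ at loads. We estimate
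$$
\mathcal R_1=\Big(\sum_{m_k>0}\rho_k'^2/m_k\Big)^{1/2},\qquad \mathcal R_2=\sum_k\rho_k''^2/d_k .
$$

*1) Springs, small dampings and the reference.* All lines of a spring carry the same flow, so $\rho_k=d_k\dot{\bar x}_k$ at its inner buses. The buses with damping $N^{-6}$ therefore contribute $O(N^{-2})$ to $\mathcal R_2$. At the reference $\rho_k=O(1+NA\nu)=O(N)$, which contributes $O(N^{-4})$.

Each spring line has angle $O(N^{-2})$. So the deviation of a spring's flow is its stiffness times the difference of $\bar x$ between its ends, up to $O(N^{-5})$. There are $O(N^2)$ generators, each with $1/m_k=O(N^3)$. Treating the springs as linear thus changes $\mathcal R_1$ by $O(N^{-5/2})$ and each hub residual by $O(N^{-3})$. We do so from now on.

*2) Generators.* At an inactive carrier $\rho'=0$, by the equation for $y_{ji}$. At an active carrier,
$$
\rho'_{(j,i)}=\frac{\kappa}{\omega_j^2}\Big[\ddot Y_{ji}+\omega_j^2(Y_{ji}-\theta_i)-\frac{2\omega_j}N\sum_nB_{in}Y_{jn}\Big]+(\kappa-\kappa_{ji})\theta_i .
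$$
The bracket is $O(\nu^2)$ by (9), and the last term is $O(\kappa\iota/s)$.

On a tuner line, Taylor's formula gives
$$
\frac A{\cos\beta}\,\phi_{\beta+\sigma_{jn}}(\nu Y_{jn})=A\nu\Big[Y_{jn}-\tan\beta\,\big(\sigma_{jn}Y_{jn}+\tfrac12\nu Y_{jn}^2\big)+O(\nu^2)\Big].
$$
Inserting the values of $\sigma_{jn}$ and $\kappa_{jin}$, we find
$$
\rho'_{(j,n)}=\frac{A\nu}{\omega_j^2}\Big[\ddot Y_{jn}+\omega_j^2Y_{jn}+\frac{2\omega_j}N\Big(\mu_nY_{jn}-\sum_iB_{in}Y_{ji}\Big)-\tfrac12\nu\omega_j^2\tan\beta\,Y_{jn}^2+O(\nu^2)\Big].
$$
By (9), this bracket is $O(\nu^2+\iota/N)$. Since $A\nu^2=\kappa$ and there are $O(N)$ active indices,
$$
\mathcal R_1=O(\nu^2+\iota/s). \tag{12}
$$

*3) Hubs.* Put $\Psi_i=\sum_j\kappa_{ji}u_{ji}$. By (6), the residual at hub $i$ is
$$
\rho_i=\Big[\sum_j\kappa_{ji}(\theta_i-y_{ji})-\dot\theta_i\Big]+\Big[\frac{w_i}qf(t-N)-\Psi_i(t)\Big]. \tag{13}
$$
The first bracket vanishes for $t\le N-\tau$. For later $t$, the function $t'\mapsto\dot\theta_i(t-t')$ on $[0,N]$ is smooth and supported in $[0,2\tau]$. Its cosine series, evaluated at $t'=0$, reads
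$$
\dot\theta_i(t)=\frac{\theta_i(t)}N+\kappa\sum_{j\ge1}\int_0^\infty\cos(\omega_jt')\,\dot\theta_i(t-t')\,dt',
$$
where $\omega_j=\pi j/N$ for all $j$. Two integrations by parts bound each integral by $O(\omega_j^{-2})$, so the terms with $j>N^2$ sum to $O(1/N)$. Replacing $\kappa$ by $\kappa_{ji}$ costs $O(1/s)$. By (10), the first bracket in (13) is $O(\iota/s)$.

For the second bracket, use $(-1)^j=e^{-\mathrm i\omega_jN}$ to write
$$
\Psi_i(t)=\operatorname{Re}\Big\{[e^{\mathrm iHt/N}(v,0)]_i\,\Sigma_i(t-N)+[e^{\mathrm iHt/N}(0,\xi)]_i\,\widehat\Sigma_i(t)\Big\},
$$
$$
\Sigma_i(t)=\sum_{j\text{ active}}\kappa_{ji}c(\omega_j)e^{\mathrm i\omega_jt},\qquad
\widehat\Sigma_i(t)=\sum_{j\text{ active}}\frac{\kappa_{ji}}{s\,\omega_j}e^{\mathrm i\omega_jt}.
$$
Both coefficient sequences have supremum and total variation $O(1/N)$. Summation by parts bounds both sums by $O(1/(1+|t|))$ for $|t|\le3N/2$. Since $[e^{\mathrm iHt/N}(0,\xi)]_i=O(t/N)$, the second term of $\Psi_i$ is $O(1/N)$.

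With $t=N+t'$, the first term is $O(1/(1+|t'|))$. As $\Sigma_i$ is a Riemann sum up to $O(1/s)$, this term converges locally uniformly in $t'$, and hence in $L^2$, to $\operatorname{Re}\{[e^{\mathrm iH}(v,0)]_i\tilde f(t')\}$. By Lemma 3 and (8), this limit is within $(\sqrt8+1)\varepsilon|p|\le4\varepsilon|p|$ of $w_if/q$ in $L^2$.

Put $T_1=N-\sqrt N$. Collecting these estimates and (12) gives
$$
\int_0^{T_1}(2\mathcal R_1+\mathcal R_2)\,dt=O(N^{-1/2}),\qquad
\int_{T_1}^{T}(2\mathcal R_1+\mathcal R_2)\,dt\le\frac{16(r+1)|p|^2}{d}\,\varepsilon^2+o(1). \tag{14}
$$

### E. The error of the approximation

Let $e=x-\bar x$. Put $\gamma_{\ell_0}=\lambda$, and $\gamma_\ell=\delta^*_\ell+\bar x_\ell$ for the other lines. By (11), all $|\gamma_\ell|\le\lambda$. Define
$$
V=\tfrac12\sum_km_k\dot e_k^2+\sum_\ell a_\ell\Phi_{\gamma_\ell}(e_\ell).
$$
Initially $e\in\mathcal W$ and $V=O(NA\nu^4)=O(\nu^2)$. Work on the maximal initial subinterval of $[0,T]$ on which $V<\Gamma$. There (3) keeps $e$ in $\mathcal W$, all terms of $V$ are nonnegative, and $h\sum_\ell a_\ell e_\ell^2\le V$. Subtracting the equations for $x$ and $\bar x$ gives
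$$
\dot V=-\sum_kd_k\dot e_k^2-\sum_k\rho_k\dot e_k-\Delta\,\dot e_{\ell_0}+\sum_{\ell\ne\ell_0}a_\ell\,\partial_\gamma\Phi_{\gamma_\ell}(e_\ell)\,\dot{\bar x}_\ell ,
$$
where $\Delta=\phi_{\lambda+\theta_0}(e_{\ell_0})-\phi_\lambda(e_{\ell_0})$ satisfies $|\Delta|\le2\iota|e_{\ell_0}|$.

The last sum is $O(\nu)V$ by (11). Also $|\sum_k\rho_k'\dot e_k|\le\mathcal R_1\sqrt{2V}\le2\mathcal R_1$. Apply $|b\,\dot e_k|\le\frac14d_k\dot e_k^2+b^2/d_k$ with $b=\rho_k''$ at every bus, and with $b=\Delta$ at the two ends of $\ell_0$. This yields
$$
\dot V+\tfrac12\sum_kd_k\dot e_k^2\le2\mathcal R_1+\mathcal R_2+\Big(O(\nu)+\frac{8\iota}{hd}\Big)V .
$$

We apply Gronwall's inequality twice to $V+\frac12\int_0^t\sum_kd_k\dot e_k^2$. On $[0,T_1]$ the growth factor is $e^{O(s)}=N^{o(1)}$, so by (14) this quantity stays $o(1)$. On $[T_1,T]$ the factor is $e^{16\tau/(hd)}+o(1)$. For large $N$ we obtain
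$$
V(t)+\tfrac12\int_0^t\sum_kd_k\dot e_k^2\,dt'\le K\varepsilon^2,\qquad K=1+\frac{16(r+1)}d\,e^{16\tau/(hd)}\max_{S\cup U}|p|^2. \tag{15}
$$
The constant $K$ does not depend on $\varepsilon$, $B$, $\mu_n$ or $c$. Requiring $K\varepsilon^2<\Gamma$ prevents $V$ from reaching $\Gamma$, so (15) holds on all of $[0,T]$.

### F. The outcome on S and on U

By (15), $|e_\ell|\le\varepsilon\sqrt{K/h}$ on $[0,T]$ for every line. Counting only the dissipation at the hubs in (4), and using (15) again, we get
$$
E(T)\le|p|^2-\Pi(p)+2\varepsilon\sqrt{2K\,\Pi(p)}+o(1). \tag{16}
$$
The following conclusions hold once $\varepsilon$ is small and then $N$ is large.

Let $p\in S$. Then $\bar x_{\ell_0}=0$, so (11) gives $|x_\ell|<X/2$ on $[0,T]$ for every line. By (7) and (16), $E(T)<\Gamma/4$. Lemma 1 gives convergence to $\delta^*(p)$, and (3) keeps $|x_\ell|<X/2$ after time $T$. Since $\lambda+X/2=\pi/2$, the trajectory never leaves $\mathcal P$.

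Let $p\in U$. Then $\bar x_{\ell_0}(T)=\vartheta(\tau)>X$, so $x_{\ell_0}(T)>X$. Thus $x(T)\notin\mathcal W$ and $\delta(T)\notin\mathcal P$. By (7) and (16), $E(T)<\Gamma\le\Gamma C$. By Lemma 1, the state does not converge to $\delta^*(p)$.

It remains to exclude convergence modulo $2\pi$. Put $D=\sum_{\ell\ne\ell_0}a_\ell x_\ell^2$. Hub $0$ is joined to the reference through carriers and tuners by $\Theta(N)$ line-disjoint paths, each of series conductance $\Theta(1/(Ns))$. Hence $x_{\ell_0}^2=O(sD)$. As long as $|x_\ell|\le X$ for all $\ell\ne\ell_0$, (3) and (4) give
$$
hD-2|x_{\ell_0}|\le E(0)=O(1).
$$
It follows that $D=O(s)$, and so $x_\ell^2=O(s^3/N)$ for $\ell\ne\ell_0$. By continuity this holds for all $t\ge0$.

Convergence modulo $2\pi$ would therefore force $x_\ell\to0$ for every $\ell\ne\ell_0$. Summing along one of the paths would give $x_{\ell_0}\to0$ as well, which we have just excluded. $\square$
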